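\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SOL}{\mathsf{Sol}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Reduction from Diverse Solutions\\ to Budget Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic way to diversify an optimization problem is to ask for $k$ distinct $c$-approximate solutions whose sum of pairwise distances, in a given metric, is as large as possible. In 2022, Gao, Goswami, Karthik C.\,S., Tsai, Tsai and Yang reduced this task to budget constrained optimization (BCO), showing that five types of bi-approximation for the BCO carry over to the diversity problem. Their proof builds on the factor-revealing LP analysis of furthest insertion by Birnbaum and Goldman.

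We prove all five types from a single application of the triangle inequality, using no earlier result on dispersion. Each solution found by the algorithm is matched, in turn, to the nearest unmatched member of an optimal set. The same proof also gives the following, whenever $k$ distinct $c$-approximate solutions exist:
\begin{itemize}
\item An $(a,b)$ bi-approximation to the metric BCO yields $bc$-approximate solutions with diversity factor $2a$, where the original theorem has $4a$.
\item A $(1+\epsilon,b)$ bi-approximation to the similarity BCO yields $bc$-approximate solutions with diversity factor $4$, under the lower bound on the optimal diversity that the original theorem assumes for $b=1$.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

One good solution to an optimization problem is often not enough. A fixed route or network is predictable to an adversary, and a user may have preferences that the objective function does not record. In both cases one wants several good solutions that differ substantially from each other. Since the optimum may be unique, it is natural to look for them among the approximately optimal solutions.

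Gao, Goswami, Karthik C.\,S., Tsai, Tsai and Yang~\cite{Gao22} gave a general method for this. They produce the solutions one at a time, each as far as possible from its predecessors subject to a bound on its quality. One such step is a \emph{budget constrained optimization} (BCO) problem. Their main theorem~\cite[Theorem~13]{Gao22} bounds the diversity of the result when the steps are solved exactly or approximately. This article gives a short proof of that theorem.

\subsection{Our Contributions}

We keep the algorithm of~\cite{Gao22} and replace its analysis. Our only lemma, Lemma~\ref{lem:order}, puts an optimal set in a suitable order, and its proof is one line of inequalities. The theorem then follows by adding up the guarantees of the BCO calls. The argument works in every metric and covers all five types in the original statement. As Table~\ref{tab:types} shows, three of them come out stronger.

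\begin{table}[ht]
\centering
\begin{tabular}{cllll}
\hline
Type & BCO & BCO guarantee & Gao et al.~\cite{Gao22} & Theorem~\ref{thm:reduction}\\
\hline
1 & metric & $(a,1)$ & $(2a,c)$ & $(2a,c)$\\
2 & metric & $(a,b)$ & $(4a,bc)$ & $(2a,bc)$\\
3 & similarity & $(1,1)$ & $(2,c)$ & $(2,c)$\\
4 & similarity & $(1,b)$ & $(4,bc)$ & $(2,bc)$\\
5 & similarity & $(1+\epsilon,b)$ & $(4,c)$, for $b=1$ & $(4,bc)$, for all $b\ge1$\\
\hline
\end{tabular}
\caption{The last two columns give the diversity factor and the approximation factor of each solution. In both, Type~5 assumes that the optimal average pairwise distance is at least $\frac{4\epsilon}{1+2\epsilon}D$, where $D$ is the diameter of the solution space.}
\label{tab:types}
\end{table}

\subsection{Dispersion}

The underlying geometric problem is $k$-dispersion: choose $k$ points of a metric space with the largest sum of pairwise distances. \emph{Furthest insertion} repeatedly adds an unused point whose total distance to the chosen points is largest. The analyses of its factor $2$ in~\cite{BG09,BJLY17} bound each step from below in terms of the optimal average distance. Their difficulty is that the chosen points may overlap the optimal set, and a point that is already chosen cannot be chosen again.

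\smallskip
\noindent\textbf{Ordering the optimum.} We do not prove such a bound for each step. We compare the $t$th chosen point with just one competitor, the $t$th point of the ordered optimal set. A single inequality shows both that this competitor is still unused and that the competitors together account for half of the optimum. The overlap therefore needs no separate treatment.

\subsection{Reduction to Budget Constrained Optimization}

A BCO algorithm that violates the budget can return points outside the space of $c$-approximate solutions. Gao et al.\ handle this by projecting the points back into that space, which costs a second factor of $2$. Our lemma makes no assumption about the chosen points, so this step and its loss disappear. In particular we obtain the case $a=b=1+\epsilon$ of the similarity BCO under the unchanged Type~5 condition, a case left open in~\cite[Section~9]{Gao22}.

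Section~\ref{sec:related} compares our proof with earlier ones, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:reduction} contains the whole proof. Section~\ref{sec:mst} draws a consequence for minimum spanning trees, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Ravi, Rosenkrantz and Tayi~\cite{RRT94} proved that furthest insertion is a $4$-approximation for $k$-dispersion, and Hassin, Rubinstein and Tamir~\cite{HRT97} reached the factor $2$ with other algorithms. Birnbaum and Goldman~\cite{BG09} proved the factor $2$ for furthest insertion itself, using factor-revealing linear programs. The proof in~\cite{Gao22} needs their key lemma for an arbitrary set of chosen points, and justifies this by inspecting four further lemmas of~\cite{BG09}. It then adds a lemma for approximate insertion, a lemma for the projection, and a separate argument for Type~5.

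The shortest earlier proof of the factor $2$ for furthest insertion that we know is due to Borodin, Jain, Lee and Ye~\cite{BJLY17}, who also allow a submodular term in the objective. At each step they split the chosen and optimal points into three classes according to their overlap. They apply an averaging lemma of~\cite{RRT94} three times, and combine the results with a fourth relation using multipliers that depend on the class sizes. One boundary case is treated separately. Their main computation does not depend on how the points were chosen, so it too could be adapted to give the constants in Table~\ref{tab:types}. Our contribution is a proof that needs no partition, averaging lemma, multipliers or case analysis.

\smallskip
\noindent\textbf{Diverse solutions.} Goswami and Srinivasan~\cite[Lemma~4]{GS26}, following Austrin et al.~\cite{Austrin24}, state the factor $2a$ for a bicriteria farthest-point oracle for Max-CSP. Their oracle is not required to avoid earlier solutions, so the overlap problem does not arise there. For Hamming distances, the frameworks of Hanaka et al.~\cite{Hanaka22} and G\'alvez et al.~\cite{Galvez25} obtain better diversity factors from the local search of Cevallos, Eisenbrand and Zenklusen~\cite{CEZ}. That method uses more oracle calls and requires distances of negative type.

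\smallskip
\noindent\textbf{Sources of the ideas.} The ingredients of our lemma are known. If $q$ is the point of a set $B$ nearest to $p$, then $d(q,x)\le 2d(p,x)$ for every $x\in B$. This is the projection estimate of~\cite[Lemma~15]{Gao22}. Matching each arriving point to the nearest free point is the greedy rule for online metric matching~\cite{KP93}. Charging the elements of an optimum to greedy steps at which they were available is standard for matroid constraints~\cite{FNW78}. Our observation, which we have not seen elsewhere, is that projecting onto the optimal set \emph{without replacement} already gives the entire analysis.

\section{Problem Statement}\label{sec:problem}

We use the setting of~\cite{Gao22}. Fix an instance of an optimization problem $\Pi$. Let $\SOL$ be its set of feasible solutions, $\Delta(y)\ge 0$ the value of $y\in\SOL$, and $\Delta^*$ the optimal value.

\begin{definition}[Approximately Optimal Solution]
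For $c\ge1$, a solution $y\in\SOL$ is \textbf{$c$-approximate} if $\Delta(y)\le c\Delta^*$ when $\Pi$ is a minimization problem, and if $c\Delta(y)\ge\Delta^*$ when $\Pi$ is a maximization problem. The set of these solutions is denoted by $\Omega(c)$.
\end{definition}

Let $d$ be a metric on $\SOL$. For a finite set $S\subseteq\SOL$, let $W(S)$ be the sum of $d(y,y')$ over the unordered pairs $\{y,y'\}\subseteq S$.

\begin{definition}[Diversity Computational Problem]
An input $(\Pi,k,d,c)$ to the \textbf{diversity computational problem} (DCP) asks for a $k$-element set $O\subseteq\Omega(c)$ that maximizes $W(O)$. We write $\OPT$ for the maximum, so the optimal average pairwise distance is $\OPT/\binom k2$.
\end{definition}

We assume that $k\ge 2$ and that the problem has a solution, that is, $|\Omega(c)|\ge k$.

\begin{definition}[Approximation to the DCP]
An \textbf{$(\alpha,\gamma)$ approximation} to the DCP is a $k$-element set $Y\subseteq\Omega(\gamma)$ with $\alpha\, W(Y)\ge\OPT$.
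\end{definition}

As in the statement of~\cite[Theorem~13]{Gao22}, the second parameter is the overall approximation factor of each solution. The benchmark $\OPT$ always refers to $\Omega(c)$.

\section{The Reduction: Ordering the Optimal Set}\label{sec:reduction}

We first prove a fact about metric spaces. We then define the BCO and derive the reduction from that fact.

\subsection{Dispersion Problem}

\begin{lemma}[Ordering Lemma]\label{lem:order}
Let $y_1,\dots,y_k$ be any points of a metric space, and let $O$ be a set of $k$ points of the same space. Then $O$ can be ordered as $o_1,\dots,o_k$ so that, for all $j<t$,
\[
d(o_j,o_t)\le 2\,d(y_j,o_t)\qquad\text{and}\qquad o_t\ne y_j .
\]
\end{lemma}

\begin{proof}
For $j=1,\dots,k$, let $o_j$ be a point of $O\setminus\{o_1,\dots,o_{j-1}\}$ nearest to $y_j$. If $j<t$, then $o_t$ was available when $o_j$ was picked, so
\[
0<d(o_j,o_t)\le d(y_j,o_j)+d(y_j,o_t)\le 2\,d(y_j,o_t).
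\]
This gives both claims.
\end{proof}

\subsection{Reduction to Budget Constrained Optimization}

Let $D$ be the diameter of $\SOL$ under $d$. The \emph{similarity} of two solutions is $s(y,y')=D-d(y,y')$.

\begin{definition}[Budget Constrained Optimization]
Let $y_1,\dots,y_i\in\SOL$, and call the elements of $\Omega(c)\setminus\{y_1,\dots,y_i\}$ \emph{candidates}. The \textbf{metric BCO} asks for a candidate $y$ maximizing $\sum_{j\le i}d(y_j,y)$. The \textbf{similarity BCO} asks for a candidate $y$ minimizing $\sum_{j\le i}s(y_j,y)$.
\end{definition}

\begin{definition}[Bi-approximation to BCO]
Let $a,b\ge1$. An \textbf{$(a,b)$ bi-approximation} is an algorithm that, whenever a candidate exists, returns $y\in\Omega(bc)\setminus\{y_1,\dots,y_i\}$ such that every candidate $y'$ satisfies
\begin{align}
a\sum_{j\le i}d(y_j,y)&\ge\sum_{j\le i}d(y_j,y') &&\text{for the metric BCO,}\label{eq:metric}\\
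\sum_{j\le i}s(y_j,y)&\le a\sum_{j\le i}s(y_j,y') &&\text{for the similarity BCO.}\label{eq:sim}
\end{align}
\end{definition}

\noindent\textbf{The algorithm.} Start with any $y_1\in\Omega(bc)$.\footnote{A starting solution is also needed in~\cite{Gao22}, where the applications use an optimal one. Any feasible solution $y_0$ is enough: one extra call on $(y_0)$ returns a suitable $y_1$, and $y_0$ is then discarded.} For $t=2,\dots,k$, let $y_t$ be the output of the bi-approximation on $(y_1,\dots,y_{t-1})$. Return $Y=\{y_1,\dots,y_k\}$.

\begin{theorem}[Reduction of DCP to BCO]\label{thm:reduction}
Let $(\Pi,k,d,c)$ be an input to the DCP with $|\Omega(c)|\ge k$, and let $a,b\ge1$ and $\epsilon>0$. With $k-1$ calls to the given bi-approximation, the algorithm above achieves the following.
\begin{itemize}
\item \textup{(Types 1 and 2)} An $(a,b)$ bi-approximation to the metric BCO gives a $(2a,bc)$ approximation to the DCP.
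\item \textup{(Types 3 and 4)} A $(1,b)$ bi-approximation to the similarity BCO gives a $(2,bc)$ approximation to the DCP.
\item \textup{(Type 5)} A $(1+\epsilon,b)$ bi-approximation to the similarity BCO gives a $(4,bc)$ approximation to the DCP, provided that $\OPT/\binom k2\ge\frac{4\epsilon}{1+2\epsilon}D$.
\end{itemize}
\end{theorem}

\begin{proof}
Every call has a candidate because $|\Omega(c)|\ge k$. Hence $Y$ consists of $k$ distinct elements of $\Omega(bc)$.

Let $O\subseteq\Omega(c)$ be an optimal set, ordered against $y_1,\dots,y_k$ by Lemma~\ref{lem:order}. The first claim of the lemma gives
\[
X:=\sum_{1\le j<t\le k}d(y_j,o_t)\ \ge\ \frac12\sum_{1\le j<t\le k}d(o_j,o_t)\ =\ \frac{\OPT}{2}.
\]
The second claim says that $o_t$ is a candidate in the call that returned $y_t$. So we may take $y'=o_t$ in the guarantee of that call, and sum over $t=2,\dots,k$.

For the metric BCO, summing~\eqref{eq:metric} gives $a\,W(Y)\ge X\ge\OPT/2$. This proves Types 1 and~2.

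For the similarity BCO, summing~\eqref{eq:sim} gives $\binom k2D-W(Y)\le a\bigl(\binom k2D-X\bigr)$, and therefore
\begin{equation}\label{eq:general}
W(Y)\ \ge\ \frac a2\,\OPT-(a-1)\binom k2D .
\end{equation}
With $a=1$ this proves Types 3 and~4. With $a=1+\epsilon$, the Type~5 condition reads $\epsilon\binom k2D\le\frac{1+2\epsilon}{4}\OPT$, so $W(Y)\ge\bigl(\frac{1+\epsilon}{2}-\frac{1+2\epsilon}{4}\bigr)\OPT=\OPT/4$.
\end{proof}

We add three remarks.
\begin{itemize}
\item Theorem~\ref{thm:reduction} contains all of~\cite[Theorem~13]{Gao22}, including its overhead of $O(k)$ calls. The original Types 1, 3 and 5 are the cases $b=1$, and the original Types 2 and 4 follow with a factor $2$ to spare.
\item The ordering of $O$ appears only in the analysis. It can depend on the run of the algorithm, because \eqref{eq:metric} and~\eqref{eq:sim} hold for every candidate.
\item Taking $a=b=1$ and $\Omega(c)=\SOL$ recovers the theorem of~\cite{BG09,BJLY17} that furthest insertion, from any starting point, is a $2$-approximation for $k$-dispersion.
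\end{itemize}

\section{Application: Diverse Minimum Spanning Trees}\label{sec:mst}

Let $G$ be a connected graph with $n$ vertices, $m$ edges and nonnegative edge weights $w$. The distance between two spanning trees is the size of the symmetric difference of their edge sets. Gao et al.~\cite[Section~8]{Gao22} obtain a $(4,(1+\epsilon)c)$ approximation to the DCP for minimum spanning trees from the following result. With Theorem~\ref{thm:reduction}, their approach gives diversity factor $2$.

\begin{theorem}[Ravi and Goemans~\cite{RG96}]\label{thm:RG}
Fix $\epsilon>0$. Suppose that a graph, possibly with parallel edges, has nonnegative edge costs $w$ and $\ell$ and a spanning tree of $w$-cost at most a given budget $L$. Then one can find in polynomial time a spanning tree $T$ such that $w(T)\le(1+\epsilon)L$, and $\ell(T)\le\ell(T')$ for every spanning tree $T'$ with $w(T')\le L$.
\end{theorem}

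\begin{corollary}[DCP for Minimum Spanning Trees]
Fix $\epsilon>0$. If $G$ has at least $k$ distinct $c$-approximate minimum spanning trees, then a $(2,(1+\epsilon)c)$ approximation to the DCP can be found in time polynomial in the input size and $k$.
\end{corollary}

\begin{proof}
Start from a minimum spanning tree $T_1$, and put $L=c\,w(T_1)$. By Theorem~\ref{thm:reduction}, it suffices to give a $(1,1+\epsilon)$ bi-approximation to the metric BCO. Given $T_1,\dots,T_i$, let $\ell(e)$ count the trees $T_j$ that contain $e$. Every spanning tree $T$ has $\sum_{j\le i}d(T_j,T)=2(n-1)i-2\ell(T)$, so the task is to minimize $\ell(T)$.

We avoid $T_1,\dots,T_i$ by a partition in the style of Lawler~\cite{Lawler72}. Encode edge sets as strings in $\{0,1\}^m$. A \emph{branch} is a string that is obtained by flipping the last bit of a nonempty prefix of some $T_j$, and that is a prefix of none of $T_1,\dots,T_i$. There are at most $im$ branches, and a spanning tree differs from all $T_j$ exactly when it begins with a branch.

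Keep only the branches that extend to a spanning tree of weight at most $L$. This takes one minimum spanning tree computation per branch. For each kept branch, contract the set $F$ of edges that it includes and delete the edges that it excludes. Apply Theorem~\ref{thm:RG} with budget $L-w(F)$, and add $F$ back. The resulting tree is new and has weight at most $(1+\epsilon)L$. Its $\ell$-cost is at most that of every candidate beginning with the branch. Among these trees, return one of least $\ell$-cost.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The reduction of Gao et al.\ follows from one ordering of the optimal set, and violating the budget does not weaken its diversity guarantee. We close with two questions.
\begin{itemize}
\item Can another reduction with $O(k)$ calls to a similarity BCO improve on~\eqref{eq:general}, and so weaken the Type~5 condition?
\item For Hamming distances, local search brings the diversity factor close to $1$ for large $k$, using $O(k^2\log k)$ calls to an exact BCO algorithm~\cite{Galvez25,Hanaka22}. What is the best factor attainable with $O(k)$ calls?
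\end{itemize}

\end{document}
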